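# Exponential Family PCA Loses Components in Pairs: A Sharp Recovery Threshold for Sparse Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse count matrices are often summarized by exponential family PCA under the Poisson likelihood (Poisson SVD), and the resulting loadings and scores can be badly distorted. Consistency theory for the global maximizer places bounds on the parameters, whereas the method itself does not. We determine which components the unconstrained estimator recovers from an $n\times d$ matrix whose mean count $\lambda$ is polynomially small. For a fit of rank $k$, arrange the $k$ leading true components in consecutive pairs, starting from the weakest. A pair is recovered if its two squared singular values, on the Fisher information scale, sum to more than $2(n+d)\log(1/\lambda)$. Below that level both members are lost. This gives the exact limit of the Hellinger loss. Each lost pair is replaced by two loading vectors concentrated on a vanishing fraction of the features, and the scores are inflated by a diverging factor. Recovery therefore depends on the parity of $k$, and it can fail where a bounded estimator is consistent.

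## 1 Introduction

Word frequencies, species abundances and listening histories are all recorded as large matrices of counts, most of them zero. Exponential family PCA (Collins et al., 2001) summarizes such a matrix by maximizing a Poisson likelihood over low-rank matrices of natural parameters. Huang and Lee (2023), who call this method Poisson SVD, observed that on sparse data it produces biased loadings and extreme scores, and that it overfits when many components are used. They proposed corrections based on the iterated bootstrap, measurement error models and Firth's penalty. Their findings raise a prior question: what does Poisson SVD estimate when the counts are sparse?

For ordinary PCA the answer is well known. Each component is informative once its own strength passes a threshold (Baik et al., 2005; Paul, 2007). For exponential families, joint maximum likelihood is consistent as both dimensions grow, provided that it is carried out over a bounded parameter set (Chen et al., 2020; Wang, 2022). Chen and Li (2022) obtained the optimal rate for such an estimator, even with an overspecified rank. Huang and Gu (2026) dispense with the constraint by analyzing gradient descent from a good starting point. None of these results describes the unconstrained global maximizer that defines Poisson SVD.

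We show that this estimator has a sharp recovery threshold of an unusual kind. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the signal on the Fisher information scale, and let $\lambda$ be the order of the mean count. When the rank $k\ge2$ is correctly specified, the boundary between consistency and inconsistency of the loadings is

$$\sigma_{k-1}^2+\sigma_k^2=2(n+d)\log(1/\lambda).$$

Below the boundary the last two components disappear together, and the same rule applies to each preceding pair. We also find the limiting loss for every fixed fitted rank, correct or not, and describe the loadings that replace the lost ones. To our knowledge, no sharp recovery threshold was previously available for this estimator.

The cause is that two dimensions can be spent on fitting one count in nearly every row and column. Our construction of such fits adapts the polynomial interpolation of Alon et al. (1985), which Chanpuriya et al. (2020) used to represent bounded-degree graphs exactly by logistic PCA. The main work is the converse, that no fit can use the same dimensions both for isolated counts and for signal. We prove it by combining the upper bound theorem for polytopes (McMullen, 1970), random sampling in the manner of Clarkson and Shor (1989), and a slicing argument.

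Section 2 introduces the estimator and a motivating example. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Background and Motivation

### 2.1 Poisson SVD and its loss

Let $X=[X_{ij}]$ be an $n\times d$ matrix of independent Poisson counts with means

$$\lambda^*_{ij}=\exp(\mu_j+m^*_{ij}),\qquad M^*=[m^*_{ij}]=A^*V^{*\top},$$

where $M^*$ has rank $r$. As in the simulations of Huang and Lee (2023), the main effects $\mu_j$ are known offsets. Section 3.4 treats offsets estimated by column means.

For a candidate $M=AV^\top$ with scores $A\in\mathbb R^{n\times k}$ and loadings $V\in\mathbb R^{d\times k}$, write $\delta_{ij}=m_{ij}-m^*_{ij}$. Poisson SVD maximizes the log-likelihood, or equivalently

$$\mathcal L(M)=\sum_{i,j}\{X_{ij}\delta_{ij}-\lambda^*_{ij}(e^{\delta_{ij}}-1)\},$$

over all matrices of rank at most $k$. We measure error by the squared Hellinger distance between mean matrices,

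$$H(M,M')=\sum_{i,j}e^{\mu_j}\big(e^{m_{ij}/2}-e^{m'_{ij}/2}\big)^2,\qquad H(M)=H(M,M^*).$$

Throughout, the means are of a common order $\lambda\to0$, and

$$L=\log(1/\lambda),\qquad \nu=(n+d)L.$$

The supremum of $\mathcal L$ need not be attained. We therefore call $\hat M$ a *Poisson SVD estimator* if it has rank at most $k$ and $\mathcal L(\hat M)\ge\sup\mathcal L-o_P(\nu)$. Exact maximizers qualify whenever they exist. We write $\hat M=\hat A\hat V^\top$ with $\hat V^\top\hat V=I_k$.

### 2.2 A motivating example

Take $k=2$ and select about $h/\lambda$ columns, with $h$ a large constant. Give the $j$th selected column the loading $\tau^{-j}(1,j)$, and give all other columns zero loadings. Most rows have a positive count among the selected columns. If the first one is at position $j_1$, the row can choose its score so that

$$m_{ij}=L\,\tau^{j_1-j}\{2(j-j_1)+1\}.$$

As $\tau\to\infty$, this tends to $-\infty$ on the zeros before $j_1$, equals $L$ at $j_1$, and tends to zero afterwards. The row gains about $L$ in log-likelihood over the main effects. The columns can do the same simultaneously, for a total gain of about $\nu$.

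Two true components contribute about $(\sigma_1^2+\sigma_2^2)/2$. This suggests a transition at $\sigma_1^2+\sigma_2^2=2\nu$, provided that no more elaborate fit does better. The next section shows that none does.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1.** The ranks $k\ge1$ and $r\ge1$ are fixed, $n\to\infty$, and $d/n\to\gamma\in[0,\infty)$. For some constants $B,\epsilon>0$,

$$|\mu_j-\log\lambda|\le B,\qquad |m^*_{ij}|\le B,\qquad (\log n)^{4r+6}/d\le\lambda\le n^{-\epsilon}.$$

Let $D=\operatorname{diag}(e^{\mu_j/2})$, and let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $Z^*=M^*D$.

**Assumption 2.** One of the following holds.

- **(W) Weak components.** The matrix $M^*$ is nonrandom, $\sigma_l^2/\nu\to\beta_l\in(0,\infty)$ for $l\le r$, and $\max_{i,j}z_{ij}^{*2}\le BL/d$. If $\gamma>0$, the $\mu_j$ are all equal.
- **(S) Strong components.** The rows of $A^*$ and of $V^*$ are two independent i.i.d. samples from fixed bounded densities with bounded support in $\mathbb R^r$, and $k\ge r$. In this case set $\beta_l=\infty$ for $l\le r$.

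Case (W) is the scale on which the transition occurs, and its entrywise bound says that the signal is spread out. These components are still far above the noise level, since $\sigma_l^2/(n+d)\to\infty$.

Set $\beta_l=0$ for $l>r$. For integers $0\le s\le k/2$, define

$$\phi(s)=\sum_{l>k-2s}\beta_l,\qquad \Psi(s)=s-\tfrac12\phi(s).$$

Let $M^{(q)}=Z^{(q)}D^{-1}$, where $Z^{(q)}$ consists of the first $q$ terms of the singular value decomposition of $Z^*$. Thus $M^{(q)}=M^*$ for $q\ge r$.

### 3.2 The maximized likelihood

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\frac1\nu\sup_{\operatorname{rank}M\le k}\mathcal L(M)\ \xrightarrow{p}\ \max_{0\le s\le k/2}\Psi(s).$$

The value $\Psi(s)$ is achieved by fitting the leading $k-2s$ components and spending the other $2s$ dimensions on isolated counts. Its increments

$$\Psi(s)-\Psi(s-1)=1-\tfrac12(\beta_{k-2s+1}+\beta_{k-2s+2})$$

are nonincreasing. If none of them is zero, the unique maximizer is

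$$s_*=\#\{1\le s\le k/2:\ \beta_{k-2s+1}+\beta_{k-2s+2}<2\}.$$

### 3.3 Estimated means, loadings and scores

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\beta_{k-2s+1}+\beta_{k-2s+2}\ne2$ for $1\le s\le k/2$. Put $q_*=k-2s_*$. Every Poisson SVD estimator has the following properties.*

*(a) The loss satisfies*

$$\frac{4H(\hat M)}{\nu}\ \xrightarrow{p}\ \sum_{l>q_*}\beta_l .$$

*(b) Under (W), if $q_*=0$ or $\beta_{q_*}>\beta_{q_*+1}$, then $H(\hat M,M^{(q_*)})=o_P(\nu)$.*

*(c) If $s_*\ge1$, there is a $c>0$ such that $\lambda\|\hat M-M^*\|_F^2\ge cnL^2$ with probability tending to one. Under (W), with orthonormal true loadings, the ratio $\|\hat A\|_F/\|A^*\|_F$ is then at least of order $\sqrt L$.*

*(d) Under (W), if $s_*\ge1$, the column space of $\hat V$ contains a subspace of dimension $2s_*$ whose unit vectors have all but $O_P(1/L)$ of their squared length on a common set of $o_P(d)$ features. This subspace is asymptotically orthogonal to the true loadings.*

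*(e) Under (W), if $k=r$, $s_*=0$ and $\mathbf 1_n^\top A^*=0$, all principal angles between the column spaces of $\hat V$ and $V^*$ tend to zero in probability.*

Parts (d) and (e) give the threshold announced in the Introduction. The transition is discontinuous: as a pair crosses it, the limit in (a) jumps by 2. For reference, under (W) the fit with no components has $4H(0)/\nu\to\sum_l\beta_l$.

### 3.4 Consequences

**Parity of the fitted rank.** Under (W), call the estimator consistent if $H(\hat M)/H(0)\to0$ in probability. Let $k\ge r$ and exclude ties.

- If $k-r$ is even, consistency holds exactly when $r=1$ or $\beta_{r-1}+\beta_r>2$.
- If $k-r$ is odd, consistency holds exactly when $\beta_r>2$.

Adding one component can therefore destroy a component that was being recovered. Table 1 gives two examples.

*Table 1. Number of true components recovered, according to Theorem 2.*

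| Signal | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|---|
| $\beta=(1.5)$ | 1 | 0 | 1 | 0 | 1 | 0 |
| $\beta=(6,\,1.5,\,1.2,\,0.3)$ | 1 | 2 | 3 | 2 | 3 | 2 |

**The loss is avoidable.** Let $k\ge r$, and let $\tilde M$ maximize $\mathcal L$ under the additional constraint $|m_{ij}|\le B$. The usual curvature argument and Fact 4 below give

$$0\le\mathcal L(\tilde M)\le C\sqrt{n\lambda}\,\|\tilde M-M^*\|_F-c\lambda\|\tilde M-M^*\|_F^2 .$$

Hence $H(\tilde M)=O_P(n)=o_P(\nu)$ for all positive $\beta_l$. The bounds imposed in earlier theory thus change which components are estimated. A correction applied afterwards to the scores alone leaves the loadings in (d) as they are.

**Estimated offsets.** Under (W) with centered scores, the fit obtained by replacing each $\mu_j$ with the logarithm of its column mean is still a Poisson SVD estimator in the sense of Section 2.1. Theorem 2 therefore applies to it. This is verified in Appendix E.

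## 4 Conclusion and Discussion

On sparse counts, Poisson SVD weighs each pair of true components against a gain of $(n+d)\log(1/\lambda)$ that is available from isolated entries. We have shown that this comparison determines its limiting loss and the consistency of its loadings. When a pair loses, the estimator returns localized loadings and extreme scores.

The results concern global maximization. An alternating algorithm may stop at a local maximum with better statistical properties. The approximations also improve only logarithmically, so we do not claim that they are numerically accurate at small sample sizes.

Several cases remain open. We have not treated jointly estimated main effects, weak components with unequal main effects when $d\asymp n$, or signals that mix weak and strong components. Nor have we treated $\lambda d\asymp\log n$, where components of constant entrywise size are critical. There the isolated counts carry information about the scores, and the threshold may take a different form.

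## Appendix

### A. Preliminary bounds

Constants $c,C>0$ may change from line to line, and $n$ is taken large. Under (S) we condition on $M^*$ unless stated otherwise. Note that $L\asymp\log n$ and $\lambda^*_{ij}\asymp\lambda$. A subscript on $\mathcal L$ or $H$ restricts the sum to a block, and $[y]_u$ denotes $y$ clipped to $[-u,u]$. Put

$$R=L^{3/2},\qquad N=R/\lambda,\qquad t=4\log L,\qquad G_{I\times J}(M)=\sum_{I\times J}X_{ij}(m_{ij}-t-2)_+ .$$

Call an index set *small* if it has at most $N$ elements. There are at most $n^{CN}$ small sets. Assumption 1 gives $N\log n=O(dL^{-7/2})$, and hence the following union bound.

**(U)** Given $n^{CN}$ events, each of probability at most $C\exp(-cd/L^2)$, the probability that any of them occurs tends to zero.

We use four known facts.

**Fact 1** (Warren, 1968; Pollack and Roy, 1993). A list of $m$ polynomials of bounded degree in $p$ variables has at most $(Cm)^p$ sign vectors in $\{-,0,+\}^m$.

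**Fact 2** (the argument of Goodman and Pollack, 1986). Consider at most $n^C$ affine functions on a space of fixed dimension, with coefficients affine in $p$ parameters. As the parameters vary, the *set* of sign vectors realized by the list takes at most $n^{C'p}$ values. Indeed, after homogenizing and appending the coordinate functions, this set is determined by the signs of the maximal minors of the coefficient matrix (Björner et al., 1999, Chapter 3), and Fact 1 applies to those minors.

**Fact 3** (McMullen, 1970). A polytope in $\mathbb R^p$ defined by $m$ inequalities has at most $C_pm^{\lfloor p/2\rfloor}$ vertices.

**Fact 4.** With probability tending to one, all entries of $X$ are at most $C$, all row and column sums are at most $Cn\lambda$, and $\|X-\Lambda^*\|_{\rm op}\le C\sqrt{n\lambda}$, where $\Lambda^*=[\lambda^*_{ij}]$. The first two statements are Poisson tail bounds. The third follows from Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) after truncating the entries at a constant.

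**Lemma 1.** *With probability tending to one, the following hold uniformly over all $M$ of rank at most $k$ and all blocks $I\times J$.*

1. $\mathcal L_{I\times J}+H_{I\times J}\le C(|I|+|J|)L$.
2. *If $|\delta_{ij}|\le L^{-1/8}$ on the block and $H_{I\times J}=O(\nu)$, then* $\mathcal L_{I\times J}=-2H_{I\times J}+o(\nu)$.
3. *If $J$ is small, then* $\mathcal L_{I\times J}+H_{I\times J}\le G_{I\times J}+o(\nu)$.

*Proof.* On any block,

$$\mathcal L(M)+H(M)=\sum\{X_{ij}\delta_{ij}-2\lambda^*_{ij}(e^{\delta_{ij}/2}-1)\}=2\mathcal L\big(\tfrac12(M+M^*)\big).\tag{1}$$

For part 1, the midpoint in (1) has rank at most $k+r$. Cap its means at $n$ and round them up to multiples of $n^{-3}$. By Fact 4 this lowers the log-likelihood by at most 1. The rounded block is determined by the signs of $n^C$ quadratics in $(k+r)(|I|+|J|)$ variables, so it has at most $n^{C(|I|+|J|)}$ possible values. Each fixed likelihood ratio has mean one. Markov's inequality and a union bound over these values and over $I,J$ prove the claim.

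For part 2, write

$$\mathcal L=\sum(X_{ij}-\lambda^*_{ij})\delta_{ij}-\sum\lambda^*_{ij}(e^{\delta_{ij}}-1-\delta_{ij}).\tag{2}$$

The second sum is $(2+o(1))H_{I\times J}$. The block of $M-M^*$ has bounded rank and squared Frobenius norm $O(\nu/\lambda)$. By Fact 4 the first sum is $O(\sqrt{n\nu})=o(\nu)$.

For part 3, let $u=t+2+B$. Then $\delta_{ij}\le[\delta_{ij}]_u+(m_{ij}-t-2)_+$ and $[\delta_{ij}]_u\le2(e^{\delta_{ij}/2}-1)$. By (1) it suffices to bound $\sum(X_{ij}-\lambda^*_{ij})[\delta_{ij}]_u$.

Factor $M-M^*$, so that its columns in $J$ correspond to points of $\mathbb R^{k+r}$. Let $\mathcal S$ be the family of subsets of $J$ cut out by open halfspaces, and put

$$Y_i=\max_{J'\in\mathcal S}\Big|\sum_{j\in J'}(X_{ij}-\lambda^*_{ij})\Big|.$$

Since $[y]_u=-u+\int_{-u}^u1\{y>v\}\,dv$, row $i$ contributes at most $3uY_i$. By Fact 2 there are at most $n^{CN}$ pairs $(J,\mathcal S)$.

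Fix one pair, and let $K=\sum_{j\in J}X_{ij}$. Given $K$, the counts arise from $K$ i.i.d. draws from $J$. The family $\mathcal S$ has bounded VC dimension, so

$$\mathbb E(Y_i^2\mid K)\le C\{K+(K-\mathbb EK)^2\}$$

by van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1). Thus $\mathbb EY_i^2\le CR$. Also $Y_i\le K+\mathbb EK$, so $\mathbb Ee^{2Y_i/R}\le C$. The inequality $e^y\le1+ye^y$ and Cauchy–Schwarz now give $\mathbb Ee^{Y_i/R}\le1+CR^{-1/2}$.

It follows that $\sum_iY_i\le Cn\sqrt R$ except with probability $\exp(-cnR^{-1/2})$. Apply (U), and note that $un\sqrt R=o(\nu)$. ∎

### B. The trade-off within one row

Fix a small set $S$. Let $x=(x_j)_{j\in S}$ have independent Poisson coordinates with means at most $C\lambda$, and define the convex function

$$g_x(\theta)=\sum_{j\in S}x_j(\theta_j-t)_+,\qquad\theta\in\mathbb R^S .$$

**Lemma 2.** *If $F\subset\mathbb R^S$ is an affine subspace of dimension $p\le k$, then*

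$$\mathbb E\sup\Big\{e^{g_x(\theta)}:\theta\in F,\ \lambda\sum_je^{\theta_j}\le L^2\Big\}\le L^C\lambda^{-\lfloor p/2\rfloor}.$$

*Proof.* By monotone convergence it suffices to prove the bound with $\theta$ restricted to a cube $Q\subset F$, with constants free of $Q$. Put $y_j(\theta)=\lambda e^{\theta_j}/L^2$. Let the $\xi_j$ be independent standard exponential variables, independent of $x$, and form the polytope

$$\mathcal P=\{\theta\in Q:y_j(\theta)\le\xi_j\text{ for all }j\}.$$

By Fact 3 it has at most $L^C\lambda^{-\lfloor p/2\rfloor}$ vertices.

Let $\mathcal G$ be the event that $\sum_jy_j\le L^2$ throughout $\mathcal P$. Round each $y_j(\theta)\wedge L^2$ down to a multiple of $1/n$. By Fact 1, at most $n^C$ rounded vectors arise as $\theta$ ranges over $F$. If $\mathcal G$ fails, $\xi$ dominates one of them whose sum is at least $L^2-1$. Therefore $\mathbb P(\mathcal G^c)\le n^Ce^{1-L^2}\to0$.

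A feasible $\theta\in Q$ lies in $\mathcal P$ with probability $\exp\{-\sum_jy_j(\theta)\}\ge e^{-1}$. When it does, convexity provides a vertex $\theta'$ with $g_x(\theta')\ge g_x(\theta)$. Hence, for every $x$ and every feasible $\theta\in Q$,

$$e^{g_x(\theta)}\le3\,\mathbb E_\xi\Big[1_{\mathcal G}\sum_{\theta'\text{ vertex of }\mathcal P}e^{g_x(\theta')}\Big].$$

The right side does not involve $\theta$. On $\mathcal G$, each vertex satisfies $\lambda\sum_je^{\theta'_j}\le L^4=e^t$, so

$$\mathbb E_xe^{g_x(\theta')}\le\exp\Big(C\lambda\sum_je^{\theta'_j-t}\Big)\le e^C.$$

Taking the supremum over $\theta$ and then the expectation over $x$ completes the proof. ∎

Set $\kappa=2r+2$ and $\rho=L^{-\kappa k-8}$. For a fixed matrix $W\in\mathbb R^{S\times k}$, define

$$\mathcal K=\Big\{a\in\mathbb R^k:\|a\|\le L^\kappa,\ \lambda\sum_je^{(Wa)_j}\le L^2\Big\},$$

$$\mathcal C(x)=\{a\in\mathcal K:(Wa)_j\ge-L^5\text{ whenever }x_j>0\}.$$

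Both sets are convex and contain $0$. A *grid flat* is an affine subspace of $\mathbb R^k$ obtained by fixing some of the coordinates, possibly none, at values in $\rho\mathbb Z$. At most $L^C$ grid flats meet $\mathcal K$. Taking the maximum over these flats, define

$$\zeta(x)=2+\max_F\Big\{\sup_{a\in F\cap\mathcal K}g_x(Wa)-\lfloor\tfrac12\dim F\rfloor L\Big\}.$$

The flat $\{0\}$ shows that $\zeta\ge0$, and Lemma 2 gives

$$\mathbb Ee^{\zeta(x)}\le L^C.\tag{3}$$

The next lemma says that each multiple of $L$ gained on $S$ removes two dimensions from the set of scores available to the row.

**Lemma 3.** *For each $x$ there is a linear subspace $\mathcal E(x)\subset\mathbb R^k$, depending only on $W$ and $x$, such that every point of $\mathcal C(x)$ is within distance 1 of $\mathcal E(x)$. If $\sum_jx_j\le L^2$, then every $a\in\mathcal C(x)$ also satisfies*

$$g_x(Wa)\le s(x)L+\zeta(x),\qquad s(x)=\lfloor\{k-\dim\mathcal E(x)\}/2\rfloor .$$

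*Proof.* Choose $c_1,c_2,\ldots\in\mathcal C(x)$ successively, each at distance more than 1 from the span of its predecessors, until this is no longer possible. Let $\mathcal E(x)$ be the span of the $q$ chosen points. The first claim is immediate. If $q=0$, the second follows by taking $F=\mathbb R^k$.

Otherwise, consider the simplex

$$(1-L^{-7})a+L^{-7}\operatorname{conv}(0,c_1,\dots,c_q)\subset\mathcal C(x).$$

For $c\in\mathcal C(x)$ and $x_j>0$ we have $|(Wc)_j|\le L^5$. Hence $g_x(W\cdot)\ge g_x(Wa)-2$ throughout the simplex.

The vectors $c_1,\dots,c_q$ span a parallelepiped of volume more than 1. By the Cauchy–Binet formula, some $q\times q$ submatrix of $(c_1,\dots,c_q)$ has determinant at least $\binom kq^{-1/2}$ in absolute value. Its entries are at most $L^\kappa$ in absolute value, so its least singular value is at least $cL^{-\kappa k}$.

The projection of the simplex onto those $q$ coordinates therefore contains a ball of radius $cL^{-\kappa k-7}$, and hence a point of $\rho\mathbb Z^q$. Thus the simplex meets a grid flat of dimension $k-q$. The definition of $\zeta$ gives the result. ∎

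To handle loadings chosen from the data, we reduce to finitely many matrices $W$.

**Lemma 4.** *There is a nonrandom set $\mathcal W_S$ of at most $n^{CN}$ matrices with the following property. Every $V_S\in\mathbb R^{S\times k}$ has a representative $W\in\mathcal W_S$ such that each $a$ with $\|a\|\le L^\kappa/2$ has a partner $a'$ satisfying*

$$\|a-a'\|\le1,\qquad a'_l=a_l\text{ whenever }a_l\in\rho\mathbb Z,\qquad \max_j\big|[(V_Sa)_j]_n-[(Wa')_j]_n\big|\le1 .$$

*Proof.* Apply Fact 2 to the functions $a_l-u$, for $u\in\rho\mathbb Z$ with $|u|\le L^\kappa$, and $(V_Sa)_j-u$, for $u\in\mathbb Z$ with $|u|\le n$. Choose one matrix $W$ for each possible set of sign vectors. Let $a'$ have the same sign vector under $W$ as $a$ has under $V_S$. ∎

Write $X_{iS}=(X_{ij})_{j\in S}$. By (3), Markov's inequality and (U), with probability tending to one,

$$\sum_{i=1}^n\zeta(X_{iS})\le Cn\log L\quad\text{for every small }S\text{ and every }W\in\mathcal W_S.\tag{4}$$

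These arguments, and Lemma 1(3), use the main effects only through $\lambda^*_{ij}\asymp\lambda$. When $\gamma>0$ they also apply with rows and columns exchanged.

### C. Proof of Theorem 1

Under (W), let $U^*=(u_1^*,\dots,u_r^*)$ contain the right singular vectors of $Z^*$, and write the $i$th row of $Z^*$ as $z^*_i=U^*b_i$. Then

$$\sum_ib_ib_i^\top=\operatorname{diag}(\sigma_l^2),\qquad\|b_i\|^2\le BL,\qquad\|u_l^*\|_\infty\le C/\sqrt d.\tag{5}$$

The last bound holds because each column of $Z^*$ has squared norm at most $BnL/d$. In particular, every $Z^{(q)}$ has entries of order at most $\sqrt{L/d}$.

**Step 1: the lower bound.** Fix $s$ with $\phi(s)<\infty$, and put $q=k-2s$. If $s=0$, Lemma 1(2) gives $\mathcal L(M^{(k)})=\nu\Psi(0)+o_P(\nu)$.

Suppose $s\ge1$. Fix $h>0$ and let $S_0$ consist of the first $N_0=\lceil h/\lambda\rceil$ columns. Each row vanishes on $S_0$ with probability bounded away from zero. With probability tending to one we may therefore take $T_0$ to be the first $N_0$ rows that do.

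Let $M_0$ equal $M^{(q)}$ on $T_0^c\times S_0^c$ and zero elsewhere. It has rank at most $q$. Since $T_0$ depends only on the columns in $S_0$, the total count and the total mean outside this block are $O_P(n)$. By Lemma 1(2),

$$\mathcal L(M_0)\ge-\tfrac12\nu\phi(s)-o_P(\nu).$$

Put $f_j=\tau^{-j}(1,j,\dots,j^{2s-1})^\top$. Consider a row whose first $s$ positive counts in $S_0$ occur at $j_1<\dots<j_s$. For $l<s$, let $p_l$ be the Lagrange polynomial that equals 1 at $j_l$ and 0 at the other nodes. Let

$$p_s(y)\propto(y-j_s+\tfrac12)\prod_{l<s}(y-j_l)^2,\qquad p_s(j_s)=1 .$$

Let $c_i$ be the coefficient vector of $L\sum_l\tau^{j_l}p_l$. Then $c_i^\top f_j=L$ at every node. As $\tau\to\infty$, it tends to $-\infty$ at every other $j<j_s$, where the count is zero, and to $0$ for $j>j_s$. In the limit, the row gains at least $s(L-e^B)$ over the zero vector.

Set $c_i=0$ for rows with fewer than $s$ positive counts in $S_0$. Number the rows of $T_0$ from 1 to $N_0$, and construct vectors $c'_j$ in the same way from the counts in $T_0$ of each column $j\notin S_0$. Add to $M_0$ the matrix of rank at most $2s$ with scores and loadings

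$$\tilde a_i=\begin{cases}\omega c_i,&i\notin T_0,\\-\omega^{-1}f_i,&i\in T_0,\end{cases}\qquad\tilde v_j=\begin{cases}\omega^{-1}f_j,&j\in S_0,\\-\omega c'_j,&j\notin S_0.\end{cases}$$

This reproduces the row construction on $T_0^c\times S_0$ and the column construction on $T_0\times S_0^c$. It is negative on $T_0\times S_0$, where all counts are zero, so it increases the likelihood there. On the remaining block it tends to zero as $\omega\to0$.

The fraction of rows or columns with too few positive counts is at most $\varepsilon(h)+o_P(1)$, where $\varepsilon(h)\to0$ as $h\to\infty$. Given the data, take $\tau$ large and then $\omega$ small. Since $h$ is arbitrary,

$$\sup\mathcal L\ge\nu\Psi(s)-o_P(\nu).\tag{6}$$

**Step 2: decomposition of an arbitrary fit.** By (6), it suffices to consider matrices $M$ with $\mathcal L(M)\ge-C\nu$. All subsequent bounds are uniform over such $M$, on one event whose probability tends to one. Lemma 1(1) gives $H(M)\le C\nu$.

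Let $I_1$ consist of the rows that contribute at most $L^{9/8}$ to $H(M)$. It omits $o(n)$ rows. Among the vectors $\delta_{i\cdot}$, $i\in I_1$, choose a basis of their span with maximal volume. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008): by Cramer's rule, each of these vectors has coefficients in $[-1,1]$ in this basis.

Let $S$ be the set of columns in which some basis vector exceeds $L^{-1/8}/(k+r)$ in absolute value. Each such column contributes at least $c\lambda L^{-1/4}$ to the loss of a basis row. Hence $\lambda|S|\le CL^{11/8}$, and $S$ is small. Using also $e^\delta\le2(e^{\delta/2}-1)^2+2$, we obtain, for $i\in I_1$,

$$|\delta_{ij}|\le L^{-1/8}\quad(j\notin S),\qquad\lambda\sum_{j\in S}e^{m_{ij}}\le R.\tag{7}$$

In particular, $m_{ij}\le2L$ on $I_1\times S$.

Let $I_2\subset I_1$ consist of the rows that also satisfy

$$\sum_{j\in S}X_{ij}\le L^2,\qquad m_{ij}\ge-L^4\text{ whenever }j\in S\text{ and }X_{ij}>0.\tag{8}$$

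By Fact 4, at most $CnR/L^2=o(n)$ rows fail the first condition. A row of $I_1$ that fails only the second contributes at most $-L^4/2$ to $\mathcal L$ on $S$. The complement of the block formed by these rows and $S$ is a union of two blocks, so it contributes at most $C\nu$. There are therefore $O(n/L^3)$ such rows, and $I_2$ omits $o(n)$ rows.

If $\gamma>0$, perform the same construction on the transpose, obtaining a small set $T$ of rows and a set $J_2$ that omits $o(d)$ columns. If $\gamma=0$, let $T$ be empty and let $J_2$ contain all columns. Put

$$I=I_2\setminus T,\qquad J=J_2\setminus S,\qquad H_{\rm out}=H-H_{I\times J}.$$

We claim that

$$\mathcal L+H_{\rm out}\le G_{I\times S}+G_{T\times J}-2H_{I\times J}+o(\nu).\tag{9}$$

For $\gamma>0$, partition the matrix into six blocks:

- Apply Lemma 1(2) to $I\times J$, $I\times(J^c\setminus S)$ and $(I^c\setminus T)\times J$.
- Apply Lemma 1(3) and its transpose to $I\times S$ and $T\times J$.
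- Apply Lemma 1(1) to $I^c\times J^c$.

For $\gamma=0$, treat $I\times J$ and $I\times S$ in the same way. Lemma 1(1) bounds the entire contribution of the rows in $I^c$ by $C(|I^c|+d)L=o(\nu)$. This proves (9).

**Step 3: application of the trade-off.** Take any factorization $M=AV^\top$ whose scores satisfy $\|a_i\|\le L^\kappa/4$ for $i\in I$. Let $W$ represent $V_S$, and let $\mathcal E(\cdot)$ and $s(\cdot)$ be the associated maps. By (7) and (8), the partner of $a_i$ belongs to $\mathcal C(X_{iS})$. Lemma 3 and (4) give

$$\operatorname{dist}(a_i,\mathcal E(X_{iS}))\le2\quad(i\in I),\qquad G_{I\times S}\le L\sum_{i\in I}s(X_{iS})+o(\nu).\tag{10}$$

In Steps 4 and 5 we find a probability vector $\pi$ on $\{0,\dots,\lfloor k/2\rfloor\}$ such that

$$G_{I\times S}\le nL\sum_ss\pi_s+o(\nu),\qquad4H_{I\times J}\ge\nu\sum_s\pi_s\phi(s)-o(\nu),\tag{11}$$

with the convention $0\cdot\infty=0$. In choosing the factorization we may assume that $V_J$ has full column rank. Otherwise we perturb $V_J$ by an arbitrarily small amount, keeping the index sets fixed. This leaves the block $I\times S$ unchanged and is absorbed by the error terms.

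**Step 4: weak components.** Let $U$ be $DV$ with its rows outside $J$ set to zero, and choose the factorization so that $U^\top U=I_k$. By (7) and (W), uniformly for $i\in I$,

$$\|Ua_i-z_i^*\|^2=(4+o(1))H_{\{i\}\times J}+o(L).\tag{12}$$

Thus $\|a_i\|\le CL^{9/16}$, and Step 3 applies.

Let $P(x)$ be the orthogonal projection onto $\mathcal E(x)$, and put $\Pi_i=UP(X_{iS})U^\top$. Since $\|Ua_i-\Pi_iUa_i\|\le2$ by (10),

$$\|Ua_i-z_i^*\|^2=\|Ua_i-\Pi_iz_i^*\|^2+\|z_i^*\|^2-\|\Pi_iz_i^*\|^2+O(\sqrt L).\tag{13}$$

We next show that the projections $\Pi_i$ cannot adapt to the individual signals $z_i^*$. Under $\mathbb P_0$, let $x$ have independent Poisson coordinates with means $e^{\mu_j}$, $j\in S$. The total variation distance between $\mathbb P_0$ and the law of $X_{iS}$ is at most $CR\max|m^*_{ij}|=O(1/L)$.

For fixed $(S,W)$, the entries of

$$\sum_is(X_{iS}),\qquad\sum_iP(X_{iS}),\qquad\frac1L\sum_ib_{il}b_{il'}P(X_{iS})\tag{14}$$

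are sums of independent bounded variables. By Hoeffding's inequality and (U), they are within $n/L$ of their means for all $(S,W)$ simultaneously. Those means are within $o(n)$ of the corresponding means under $\mathbb P_0$.

Define $\pi_s=\mathbb P_0\{s(x)=s\}$ and $w_l=\mathbb E_0\|P(x)U^\top u_l^*\|^2$. The first half of (11) now follows from (10). Because $\|U^\top u_l^*\|\le1$, the bounds on (14) and the identity in (5) give

$$\sum_i\|\Pi_iz_i^*\|^2=\sum_l\sigma_l^2w_l+o(\nu),$$

whatever the data-dependent matrix $U$ may be. The rows outside $I$ contribute $o(\nu)$ to this sum and to $\sum_i\|z_i^*\|^2$. Summing (12) and (13), we obtain

$$4H_{I\times J}=\sum_{i\in I}\|Ua_i-\Pi_iz_i^*\|^2+\sum_l\sigma_l^2(1-w_l)+o(\nu).\tag{15}$$

For each $x$, the numbers $\|P(x)U^\top u_l^*\|^2$ lie in $[0,1]$ and sum to at most $\dim\mathcal E(x)\le k-2s(x)$. Hence

$$\sum_l\sigma_l^2(1-w_l)\ge\sum_s\pi_s\sum_{l>k-2s}\sigma_l^2,$$

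which proves the second half of (11).

**Step 5: strong components.** Choose the factorization so that $V_J^\top V_J=dL^{2-2\kappa}I_k$. The entries of $M$ are bounded on $I\times J$, so $\|a_i\|\le CL^{\kappa-1}$ for $i\in I$, and Step 3 applies. For these rows,

$$\|V_Ja_i-V_J^*a_i^*\|^2\le CL^{9/8}/\lambda=o(dL^{-2\kappa}).$$

The least singular value of $V_J^*$ is at least $c\sqrt d$, by the law of large numbers and because only $o(d)$ bounded rows have been removed. Let $\Gamma$ be $(V_J^*)^+V_J$, where $+$ denotes the pseudoinverse, with its entries rounded to multiples of $1/n$. Then $\|\Gamma\|_{\rm op}\le CL^{1-\kappa}$, there are at most $n^C$ possible values of $\Gamma$, and (10) gives

$$\operatorname{dist}\big(a_i^*,\Gamma\mathcal E(X_{iS})\big)\le CL^{1-\kappa}\qquad(i\in I).\tag{16}$$

Now condition only on $V^*$, and fix $(S,W,\Gamma)$. The pairs $(a_i^*,X_{iS})$ are i.i.d. Let $p_a(x)$ be the mass function of $X_{iS}$ given $a_i^*=a$. Partition the support of the scores into $CR^r$ cells of diameter at most $1/R$.

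Within a cell, each mean varies by at most $C\lambda/R$, and the total variation of the means over $S$ is at most $C$. Thus $p_a$ is at most $e^C$ times the Poisson mass function formed from the coordinatewise largest means in the cell. It follows that $\sum_x\sup_ap_a(x)\le CR^r$.

If $\dim\mathcal E(x)<r$, then (16) confines $a_i^*$ to a slab of probability at most $CL^{1-\kappa}$. The event that both (16) and $\dim\mathcal E(X_{iS})<r$ hold therefore has probability at most $CR^rL^{1-\kappa}\le C/L$. By Hoeffding's inequality and (U), it occurs for $O(n/L)$ rows, simultaneously for all $(S,W,\Gamma)$.

All other rows of $I$ have $s(X_{iS})\le\lfloor(k-r)/2\rfloor$. Since $\phi$ vanishes at this value, (11) holds with $\pi$ the point mass there.

**Step 6: conclusion.** If $\gamma>0$, the transposed argument gives a probability vector $\pi'$ satisfying (11) with $G_{T\times J}$ and $dL$ in place of $G_{I\times S}$ and $nL$. Under (W), this is where equal main effects are used, to give the columns a common reference law $\mathbb P_0$. If $\gamma=0$, take $\pi'=\pi$.

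Put $\bar\pi=(n\pi+d\pi')/(n+d)$. Average the two lower bounds for $H_{I\times J}$ with the same weights and substitute in (9):

$$\mathcal L+H_{\rm out}\le\nu\sum_s\bar\pi_s\Psi(s)+o(\nu).\tag{17}$$

Together with (6), this proves Theorem 1. ∎

### D. Proof of Theorem 2

Apply Appendix C to $M=\hat M$. All error terms below are understood in probability. Since $s_*$ is the unique maximizer of $\Psi$, (6) and (17) imply that $H_{\rm out}=o(\nu)$ and that $\pi$ and $\pi'$ converge to the point mass at $s_*$. Equality must then hold to order $\nu$ in each bound used in (9). Thus

$$4H_{I\times J}=\nu\phi(s_*)+o(\nu),\qquad G_{I\times S}=s_*nL+o(\nu).\tag{18}$$

This proves (a).

**Part (b).** Comparing (15) with (18) gives

$$\sum_{i\in I}\|Ua_i-\Pi_iz_i^*\|^2=o(\nu),\qquad\sum_l\beta_lw_l=\sum_{l\le q_*}\beta_l+o(1).$$

Also $0\le w_l\le1$ and $\sum_lw_l\le q_*+o(1)$. The gap condition forces $w_l\to1\{l\le q_*\}$.

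By the bounds on (14), $\sum_i\|\Pi_iu_l^*\|^2=nw_l+o(n)$. As $\Pi_i$ is an orthogonal projection,

$$\sum_i\|\Pi_iu_l^*-1\{l\le q_*\}u_l^*\|^2=o(n).$$

Using $\|b_i\|^2\le BL$, we obtain $\sum_{i\in I}\|Ua_i-z_i^{(q_*)}\|^2=o(\nu)$. This is the required bound on $I\times J$. Outside that block, both $\hat M$ and $M^{(q_*)}$ are within squared Hellinger distance $o(\nu)$ of $M^*$, the former because $H_{\rm out}=o(\nu)$ and the latter by (5).

**Part (c).** The second sum in (2) has nonnegative terms, so (18) gives

$$\langle X-\Lambda^*,\hat M-M^*\rangle\ge\mathcal L(\hat M)+(2-o(1))H_{I\times J}=s_*\nu-o(\nu).$$

By Fact 4, the left side is at most $C\sqrt{n\lambda}\,\|\hat M-M^*\|_F$. This proves the first claim. For the second, note that $\|\hat A\|_F=\|\hat M\|_F$ and $\lambda\|A^*\|_F^2=\lambda\|M^*\|_F^2\asymp nL$.

**Part (d).** Use the factorization of Step 4. Suppose that $\lambda V_S^\top V_S$ has at least $q=k-2s_*+1$ eigenvalues not exceeding $L$. Rotate the factors so that corresponding eigenvectors are the first $q$ coordinate vectors. Let $v'_j$ denote the first $q$ coordinates of the loading $v_j$.

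Then $\lambda\sum_{j\in S}\|v'_j\|^2\le kL$, so the set $S'=\{j\in S:\|v'_j\|>L\}$ satisfies $\lambda|S'|\le k/L$. Since $m_{ij}\le2L$ on $I\times S$, Fact 4 gives $G_{I\times S'}=O(n)$.

Round the first $q$ coordinates of each $a_i$, $i\in I$, to $\rho\mathbb Z$. This changes $m_{ij}$ by at most 1 for $j\in S\setminus S'$. Apply Lemma 4 to $V_{S\setminus S'}$. The partner of each rounded score lies in $\mathcal K$ and on a grid flat of dimension $2s_*-1$. The definition of $\zeta$ and (4) now give

$$G_{I\times S}\le(s_*-1)nL+o(\nu),$$

which contradicts (18).

There is therefore a subspace of dimension $2s_*$ on which

$$\lambda\|V_Sa\|^2\ge L\|a\|^2\ge cL\lambda\|V_Ja\|^2 .$$

Unit vectors in its image under $V$ have squared length $O(1/L)$ on $J$. If $V_J$ was perturbed, this conclusion passes to the limit by compactness. Finally, $|J^c|=o(d)$, and (5) shows that unit vectors in the true loading space have norm $o(1)$ on $J^c$. The two subspaces are thus asymptotically orthogonal.

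**Part (e).** Here $H(\hat M)=o(\nu)$, so (12) gives $\sum_{i\in I}\|Ua_i-U^*b_i\|^2=o(\nu)$. Since $\sum_{i\in I}b_ib_i^\top\succeq c\nu I_r$, the principal angles between $U$ and $U^*$ tend to zero. Moreover, $\sum_{i\in I}\|a_i-U^\top U^*b_i\|^2=o(\nu)$. It remains to control the loadings outside $J$.

For a unit vector $y$, the numbers $b_i^\top y$ sum to zero, are bounded by $C\sqrt L$, and have sum of squares at least $c\nu$. Their positive parts therefore sum to at least $cn\sqrt L$, and so $\sum_i(b_i^\top y)_+^2\ge c\nu$. Consequently $\sum_{i\in I}(a_i^\top y)_+^2\ge c\nu$, uniformly over unit vectors $y$.

For every entry,

$$e^{\mu_j}(m_{ij})_+^2\le C\lambda^*_{ij}(e^{\delta_{ij}/2}-1)^2+2z_{ij}^{*2}.$$

Summing over $I\times J^c$ gives $c\nu\sum_{j\notin J}e^{\mu_j}\|v_j\|^2=o(\nu)$. Hence $\|DV-U\|_F\to0$, and the angles between the column spaces of $DV$ and $DV^*$ tend to zero. As $D$ has bounded condition number, (e) follows. ∎

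### E. Offsets estimated by column means

Assume (W) and centered scores, and write the $j$th column mean as $e^{\mu_j}(1+\varepsilon_j)$. Then $\mathbb E\varepsilon_j=O(L/(\lambda d))$ and $\operatorname{var}\varepsilon_j=O(1/(n\lambda))$. It follows that $n\lambda\sum_j\varepsilon_j^2=O_P(n)$, and a Poisson tail bound gives $\max_j|\varepsilon_j|=o_P(1)$.

Up to a constant, using these offsets subtracts $\sum_{i,j}e^{\mu_j}\varepsilon_j(e^{m_{ij}}-1)$ from $\mathcal L(M)$. Write $e^{m_{ij}}-1=2y_{ij}+y_{ij}^2$ with $y_{ij}=e^{m_{ij}/2}-1$, and note that $\sum e^{\mu_j}y_{ij}^2\le2H(M)+C\nu$. By Cauchy–Schwarz, the subtracted term is $o_P(1)\{H(M)+\nu\}$ uniformly in $M$.

By Lemma 1(1), near-maximizers of either objective have $H=O_P(\nu)$. On such matrices the two objectives differ by $o_P(\nu)$, which proves the claim in Section 3.4. ∎

## References

Alon, N., Frankl, P., and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. *Proceedings of FOCS*, 277–280.

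Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 97–114.

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33, 1643–1697.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44, 2479–2506.

Björner, A., Las Vergnas, M., Sturmfels, B., White, N., and Ziegler, G. M. (1999). *Oriented Matroids*, 2nd edition. Cambridge University Press.

Chanpuriya, S., Musco, C., Sotiropoulos, K., and Tsourakakis, C. E. (2020). Node embeddings and exact low-rank representations of complex networks. arXiv:2006.05592.

Chen, Y. and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika*, 109, 769–782.

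Chen, Y., Li, X., and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association*, 115, 1756–1770.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4, 387–421.

Collins, M., Dasgupta, S., and Schapire, R. E. (2001). A generalization of principal components analysis to the exponential family. *Advances in Neural Information Processing Systems*, 14.

Goodman, J. E. and Pollack, R. (1986). Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete and Computational Geometry*, 1, 219–227.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

Huang, R. and Lee, Y. (2023). Debiasing sample loadings and scores in exponential family PCA for sparse count data. arXiv:2312.13430.

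McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 179–184.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17, 1617–1642.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316, 573–577.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *Journal of Econometrics*, 229, 180–200.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.
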